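\documentclass[a4paper,12pt]{article}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\En}{\mathscr{E}}
\DeclareMathOperator{\ME}{ME}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Emax}{\mathscr{E}_{\max}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}

\title{The energy of random multipartite graphs\\ as a fraction of the maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy of a graph is the trace norm of its adjacency matrix. Du,
Li and Li estimated the energy of a random spanning subgraph of a
complete multipartite graph of order $n$. We ask what fraction of the
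largest possible energy, for the same parts, such a subgraph has.
Suppose that the number of vertices outside the largest part tends to
infinity. We determine the typical and the largest energy
asymptotically, and prove that for almost every spanning subgraph the
fraction is at least $8/(3\pi)-o(1)$. It tends to $8/(3\pi)$ exactly
when almost all edges join parts whose sizes differ by $o(n)$. The
proof rests on a formula for the average energy of the signings of an
arbitrary graph, with an error linear in the vertex cover number. Up
to this error, the average is always at least $8/(3\pi)$ times the
maximum. We also show that, for every fixed $m\ge2$, the largest
energy of an $m$-partite graph of order $n$ is
$(\frac12\sqrt{1-1/m}+o(1))n^{3/2}$, which answers a question of
Nikiforov asymptotically.
\end{abstract}

\section{Introduction}

All graphs in this paper are finite and simple. If $\mathbf{M}$ is a
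real symmetric matrix with eigenvalues $\lambda_1,\ldots,\lambda_n$,
its {\em energy} is
$$\En(\mathbf{M})=|\lambda_1|+\cdots+|\lambda_n|,$$
and the energy $\En(G)$ of a graph $G$ is that of its adjacency matrix
$\mathbf{A}(G)$. Gutman \cite{gut} abstracted this invariant from the
H\"uckel theory of conjugated molecules. Koolen and Moulton \cite{KM}
proved that $\En(G)\le\frac n2(\sqrt n+1)$ for graphs of order $n$.
Nikiforov \cite{N1,N2} showed that this bound is asymptotically
attained, and that almost all graphs have energy
$(\frac4{3\pi}+o(1))n^{3/2}$. A typical graph thus has the fraction
$8/(3\pi)=0.8488\ldots$ of the largest possible energy.

Du, Li and Li \cite{DLL} studied the random graph obtained by keeping
each edge of a complete multipartite graph $K$ with probability $p$.
They found its energy when the parts are asymptotically equal, when
all parts have size $o(n)$, and when there are two parts of linear
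size. For other partitions they gave lower and upper bounds, which
were carried over to signed graphs in \cite{LW}. They also set their
upper bound against that of Koolen and Moulton, which takes no account
of the parts. The natural benchmark is instead the largest energy
$\Emax(K)$ of a spanning subgraph of $K$. This leads to our question:
{\em what fraction of $\Emax(K)$ does a random subgraph of $K$ have,
and for which partitions is this fraction smallest?}

The limiting spectrum of the random graph is described implicitly by a
system of quadratic equations \cite{AEK,AZ}. Less is known about
$\Emax(K)$ for three or more parts. Nikiforov \cite{N3} bounded the
energy of $m$-partite graphs from above, and showed that his bound is
asymptotically tight when $m$ is the order of a real symmetric
conference matrix. He posed the general case as a problem, and singled
out the matrix version with three parts
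\cite[Problems 2.14 and 2.19]{N4}.

We shall determine both quantities asymptotically, assuming only that
the number of vertices outside the largest part tends to infinity. For
$p=1/2$ their ratio is at least $8/(3\pi)-o(1)$, and only
asymptotically balanced partitions attain this value. The reason is an
inequality valid for every graph $H$: if the edges of $H$ are given
independent random signs, then the expected energy is at least
$8/(3\pi)$ times the largest energy of a signing, minus a constant
multiple of the vertex cover number. The closest earlier result that
we know is the noncommutative Khintchine inequality of Lust-Piquard
and Pisier \cite{LP}. In the form due to Haagerup and Musat \cite{HM},
it gives the factor $1/\sqrt3$ with no error term.

The paper has two further sections. Section 2 treats random weights on
an arbitrary graph, and includes a consequence for the matching
energy. Section 3 treats multipartite graphs, and the question above
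is answered there in Theorem \ref{main}.

\section{The energy of randomly weighted graphs}

In this section $H$ is a graph with vertex set $[n]$, edge set
$E\ne\emptyset$, degrees $d_j$ and vertex cover number $\tau$. We
shall first estimate the energy of $H$ under random edge weights, and
then compare it with the largest energy of a signing. All constants
implied by $O(\cdot)$ are absolute.

A {\em weighting} of $H$ is a real symmetric matrix $\bW=(w_{jk})$
with $w_{jk}=0$ unless $jk\in E$. It is a {\em signing} if
$w_{jk}=\pm1$ on all edges. A random weighting is {\em
$\kappa$-standard} if the $w_{jk}$, $jk\in E$, are independent, have
mean $0$ and variance $1$, and satisfy $|w_{jk}|\le\kappa$. This
forces $\kappa\ge1$.

We use three elementary facts. First, with $\|\cdot\|$ the operator
norm,
\begin{equation}\label{dual}
\En(\mathbf{M})=\max\{\tr(\mathbf{M}\bZ):\ \bZ\mbox{ real symmetric},\
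\|\bZ\|\le1\},
\end{equation}
so $\En$ satisfies the triangle inequality. Second, summing over a
vertex cover shows that for nonnegative numbers $x_{jk}=x_{kj}$,
\begin{equation}\label{cover}
\sum_{jk\in E}x_{jk}\le\tau\max_j\sum_{k\sim j}x_{jk}.
\end{equation}
Third, if a weighting $\bW$ has eigenvalues $\lambda_j$, then
\begin{equation}\label{coulson}
\En(\bW)=\frac2\pi\int_0^\infty N_{\bW}(t)\,dt,\qquad
N_{\bW}(t)=\sum_j\frac{\lambda_j^2}{\lambda_j^2+t^2}.
\end{equation}
Here $0\le N_{\bW}\le2\tau$, because $\bW$ has rank at most $2\tau$.

For $t>0$ consider the system
\begin{equation}\label{qve}
tv_j+v_j\sum_{k\sim j}v_k=1\qquad(j\in[n])
\end{equation}
and the function on $(0,\infty)^n$ given by
$$\Psi_t(v)=\sum_j\psi(tv_j)+\sum_{jk\in E}v_jv_k,\qquad
\psi(x)=x-1-\log x\ge0.$$
System (\ref{qve}) is the quadratic vector equation of random matrix
theory, restricted to the imaginary axis. Its solvability and its
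variational description are known; see Ajanki, Erd\H{o}s and Kr\"uger
\cite{AEK}. We need in addition a stability estimate which does not
involve the degrees.

\begin{lem}\label{stab}
System (\ref{qve}) has a unique positive solution $v=v(t)$, and this
solution minimizes $\Psi_t$. If $u$ is a positive vector with
$tu_j+u_j\sum_{k\sim j}u_k=1+\varepsilon_j$ for all $j$, then
$$t\sum_j|u_j-v_j|\le\sum_j|\varepsilon_j|.$$
\end{lem}

\begin{proof}[\bf Proof]
Since $\psi$ tends to infinity at $0$ and at $\infty$, the function
$\Psi_t$ has a minimizer $v$, and $\nabla\Psi_t(v)=0$ is (\ref{qve}).
Put $s_j=1$ if $u_j\ge v_j$ and $s_j=-1$ otherwise. Subtract the
equations for $v$ from those for $u$, multiply by $s_j$ and sum. This
gives
$$t\sum_j|u_j-v_j|+\sum_{jk\in E}(s_j+s_k)(u_ju_k-v_jv_k)
=\sum_js_j\varepsilon_j.$$
Every term of the second sum is nonnegative. The estimate follows, and
the case $\varepsilon=0$ gives uniqueness.
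\end{proof}

Define
$$N(t)=\sum_j(1-tv_j(t))=2\sum_{jk\in E}v_j(t)v_k(t),\qquad
F(H)=\frac2\pi\int_0^\infty N(t)\,dt.$$
By (\ref{cover}) and $v_j\le1/t$ we have $0\le
N(t)\le\min\{2\tau,2|E|/t^2\}$, so $F(H)$ is finite.

\begin{thm}\label{formula}
For every graph $H$ and every $\kappa$-standard random weighting $\bW$
of $H$,
$$\E\En(\bW)=F(H)+O(\kappa\tau)\qquad\mbox{and}\qquad
\V\En(\bW)\le16\kappa^2\tau.$$
\end{thm}

The proof uses resolvents, a Poincar\'e inequality and a Lindeberg
replacement, all familiar tools (see \cite{PS}). The point is to
charge every error to an off-diagonal entry of the resolvent or to a
term of (\ref{qve}), so that (\ref{cover}) applies. We quote the
following inequalities.

\begin{lem}[\bf Efron--Stein and Poincar\'e, see \cite{BLM}]\label{ES}
Let $f$ be a bounded function of independent random variables
$x_1,\ldots,x_r$.
\begin{itemize}
\item[\rm(i)] If $f$ is real and $f^{(e)}$ is obtained by resampling
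$x_e$, then $\V f\le\sum_e\E(f-f^{(e)})_+^2$.
\item[\rm(ii)] If the $x_e$ are uniform on $[-\sqrt3,\sqrt3]$ and $f$
is smooth and complex valued, then $\V f:=\E|f-\E
f|^2\le\frac{12}{\pi^2}\sum_e\E|\partial_ef|^2$.
\end{itemize}
\end{lem}

Part (ii) is the tensorized form of Wirtinger's inequality on an
interval.

\begin{proof}[\bf Proof of Theorem \ref{formula}]
Let $\bZ$ attain the maximum in (\ref{dual}) for $\bW$. Resampling
$w_{jk}$ decreases the energy by at most $4\kappa|z_{jk}|$. The rows
of $\bZ$ have length at most $1$, so Lemma \ref{ES}(i) and
(\ref{cover}) give the variance bound.

For the mean we may assume that $\kappa\ge2$. Put $T=10\kappa$, let
$t\ge T$, and set $\bR=(t\mathbf{I}+\ii\bW)^{-1}$, where $\ii^2=-1$.
This matrix is symmetric, $\|\bR\|\le1/t$, and
$\bR+\bR^*=2t\bR\bR^*$. Hence
\begin{equation}\label{ward}
\sum_k|R_{jk}|^2=\frac{\operatorname{Re}R_{jj}}t\le\frac1{t^2}.
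\end{equation}

\smallskip\noindent{\em Step 1: the dependence on one edge.} Fix
$e=jk\in E$ and write $x=w_{jk}$. Let $a,b,c$ be the values of
$R_{jj},R_{kk},R_{jk}$ when $x$ is replaced by $0$, and put
$$\delta=ab-c^2,\qquad \beta_e=|c|^2+|\delta|^2,\qquad
h=2\ii cx+\delta x^2.$$
The numbers $a,b,c$ are independent of $x$. We have $|c|\le1/t$, and
$|\delta|\le1/t^2$ because $\delta$ is the determinant of a $2\times2$
matrix of norm at most $1/t$. Thus $|h|\le1/4$. Restoring the entry
$x$ multiplies $\det(t\mathbf{I}+\ii\bW)$ by
$$\det\begin{pmatrix}1+\ii xc&\ii xb\\ \ii xa&1+\ii xc\end{pmatrix}=1+h.$$
Cramer's rule and logarithmic differentiation in $x$ now give
\begin{equation}\label{entries}
R_{jj}=\frac a{1+h},\qquad R_{kk}=\frac b{1+h},\qquad
R_{jk}=\frac{c-\ii\delta x}{1+h}.
\end{equation}
Let $\E_x$ denote the expectation over $x$ alone. Then
$\E_x|R_{jk}|^2\ge\frac12\E_x|c-\ii\delta x|^2=\frac12\beta_e$. By
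(\ref{cover}) and (\ref{ward}),
\begin{equation}\label{beta}
\sum_{e\in E}\E\beta_e\le2\tau/t^2.
\end{equation}
Furthermore, $|\log(1+h)-h|\le|h|^2$ and
$\E_x|h|^2\le8|c|^2+2\kappa^2|\delta|^2$. Therefore
\begin{equation}\label{log}
\big|\E_x\log|1+h|-\operatorname{Re}\delta\big|\le2\kappa^2\beta_e.
\end{equation}

\smallskip\noindent{\em Step 2: passing to uniform weights.} Let $\bU$
be the weighting with independent entries uniform on
$[-\sqrt3,\sqrt3]$. Put
$$\Lambda_{\bW}(t)=\log|\det(\mathbf{I}+\ii\bW/t)|
=\frac12\sum_j\log(1+\lambda_j^2/t^2).$$
Form $\bW^\theta$ by taking each edge weight independently from $\bW$
with probability $\theta$, and from $\bU$ otherwise. This weighting is
$\kappa$-standard. The derivative of $\E\Lambda_{\bW^\theta}(t)$ in
$\theta$ is a sum over the edges. The term of $e$ is the difference of
the two values of $\E\log|1+h|$ obtained by giving $x$ its law in
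$\bW$ and its law in $\bU$, the other entries being those of
$\bW^\theta$. By (\ref{log}), this term is at most
$4\kappa^2\E\beta_e$ in absolute value. Applying (\ref{beta}) to
$\bW^\theta$, we obtain
$$|\E\Lambda_{\bW}(t)-\E\Lambda_{\bU}(t)|\le8\kappa^2\tau/t^2.$$
Since $N_{\bW}=-t\Lambda_{\bW}'$, we have $\int_T^\infty
N_{\bW}=T\Lambda_{\bW}(T)+\int_T^\infty\Lambda_{\bW}$, and likewise
for $\bU$. Hence
\begin{equation}\label{step2}
\Big|\int_T^\infty(\E N_{\bW}-\E N_{\bU})\,dt\Big|\le16\kappa^2\tau/T.
\end{equation}

\smallskip\noindent{\em Step 3: uniform weights.} Now let $\bR$ be the
resolvent of $\bU$, whose entries we call $x_{jk}$, and put $u_j=\E
R_{jj}$. Replacing $\bU$ by $-\bU$ conjugates $\bR$, so $u_j$ is real.
It is positive by (\ref{ward}), and $\E N_{\bU}(t)=\sum_j(1-tu_j)$.

The derivative of $R_{ll}$ in $x_{jk}$ is $-2\ii R_{lj}R_{lk}$. By
Lemma \ref{ES}(ii) and (\ref{ward}),
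$$\V R_{ll}\le\frac{24}{\pi^2}\E\Big(\sum_j|R_{lj}|^2\Big)^2
\le\frac3{t^2}\E|R_{ll}|^2=\frac3{t^2}(\V R_{ll}+u_l^2).$$
As $t\ge20$, this gives $\V R_{ll}\le4u_l^2/t^2$, and so
\begin{equation}\label{cov}
|\E(R_{jj}R_{kk})-u_ju_k|\le4u_ju_k/t^2.
\end{equation}
For uniform weights $|h|=O(\beta_e^{1/2})$, so (\ref{entries}) yields
\begin{equation}\label{stein}
\E_x(\ii xR_{jk})=\delta+O(\beta_e),\qquad
R_{jj}R_{kk}=\frac{\delta+c^2}{(1+h)^2}=\delta+O(\beta_e).
\end{equation}
The diagonal of $(t\mathbf{I}+\ii\bU)\bR=\mathbf{I}$ shows that $u$
satisfies the equations in Lemma \ref{stab} with
$$\varepsilon_j=\sum_{k\sim j}\big(u_ju_k-\E(\ii x_{jk}R_{jk})\big).$$
From (\ref{beta}), (\ref{cov}) and (\ref{stein}) we get
$$\sum_j|\varepsilon_j|\le O(\tau/t^2)+\frac8{t^2}\sum_{jk\in E}u_ju_k.$$
On the other hand, summing the equations for $u$ over a minimum vertex
cover gives $\sum_{jk\in E}u_ju_k\le\tau+\sum_j|\varepsilon_j|$. Since
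$8/t^2<1/2$, it follows that $\sum_j|\varepsilon_j|=O(\tau/t^2)$. By
Lemma \ref{stab},
\begin{equation}\label{step3}
|\E N_{\bU}(t)-N(t)|=O(\tau/t^2)\qquad(t\ge T).
\end{equation}

For $t<T$, both $\E N_{\bW}(t)$ and $N(t)$ lie in $[0,2\tau]$.
Together with (\ref{coulson}), (\ref{step2}) and (\ref{step3}), this
gives
$$\frac\pi2|\E\En(\bW)-F(H)|\le2\tau T+16\kappa^2\tau/T+O(\tau/T)
=O(\kappa\tau).\qedhere$$
\end{proof}

\noindent{\bf Remark 2.1.} The order of the error cannot be reduced in
general. Every signing of a perfect matching has energy $2\tau$,
whereas $F=\frac8{3\pi}\cdot2\tau$ by Theorem \ref{ineq} below. Far
more general random matrices are compared with their deterministic
models in \cite{BBH,BH}. Applied to $H$, those estimates have error
terms which depend on the maximum degree.\vspace{6pt}

We turn to the largest energy $S(H)$ of a signing of $H$. By
(\ref{dual}),
\begin{equation}\label{S}
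S(H)=\max\Big\{2\sum_{jk\in E}|z_{jk}|:\ \bZ\mbox{ real symmetric},\
\|\bZ\|\le1\Big\}.
\end{equation}
In particular, passing to a subgraph does not increase $S$. A {\em
fractional matching} of $H$ is a family of numbers $q_e\ge0$, $e\in
E$, whose sum at each vertex is at most $1$. Define
$$\Gamma(H)=\max\Big\{2\sum_{e\in E}\sqrt{q_e}:\ q\mbox{ a fractional
matching of }H\Big\}.$$
The numbers $z_{jk}^2$ in (\ref{S}) form a fractional matching, so
\begin{equation}\label{SG}
\En(H)\le S(H)\le\Gamma(H).
\end{equation}
The choice $q_{jk}=1/\max\{d_j,d_k\}$ gives
\begin{equation}\label{Glow}
\Gamma(H)\ge\sum_j\sqrt{d_j}-\sum_{jk\in E}\big|d_j^{-1/2}-d_k^{-1/2}\big|.
\end{equation}

\begin{thm}\label{ineq}
Every graph $H$ satisfies
$$\frac8{3\pi}\Gamma(H)+\frac1{2\pi n}\sum_{jk\in E}\int_0^\infty
t\big(\sqrt{v_j}-\sqrt{v_k}\big)^2dt\ \le\ F(H)\ \le\
\frac8{3\pi}\sum_j\sqrt{d_j}.$$
In particular $F(H)\ge\frac8{3\pi}\Gamma(H)$, with equality if and
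only if every component of $H$ is regular.
\end{thm}

\begin{proof}[\bf Proof]
Put $f(t)=\min\Psi_t$. In the variables $\log v_j$ the Hessian of
$\Psi_t$ is positive definite, so $v(t)$ is smooth and
$f'(t)=\sum_j(v_j-1/t)=-N(t)/t$. Evaluating $\Psi_t$ at
$(1/t,\ldots,1/t)$ shows that $0\le f(t)\le|E|/t^2$. Thus
$f(t)=\int_t^\infty N(s)\,ds/s$, and by Tonelli's theorem
\begin{equation}\label{var}
F(H)=\frac2\pi\int_0^\infty f(t)\,dt.
\end{equation}
The same argument applies to
$$g(\alpha,t)=\min_{w>0}\big(\psi(tw)+\alpha w^2/2\big),\qquad\alpha>0,$$
whose minimizer satisfies $tw+\alpha w^2=1$. Substituting
$t=1/w-\alpha w$, we find
\begin{equation}\label{g}
\frac2\pi\int_0^\infty g(\alpha,t)\,dt
=\frac2\pi\int_0^{1/\sqrt\alpha}\alpha w^2(w^{-2}+\alpha)\,dw
=\frac8{3\pi}\sqrt\alpha.
\end{equation}
Also $g(0,t)=0$. Since $v_jv_k\le(v_j^2+v_k^2)/2$, we have
$f(t)\le\sum_jg(d_j,t)$, and the upper bound follows.

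For the lower bound, let $q$ attain $\Gamma(H)$. We claim that
$q_e\ge1/(4n)$ for every edge $e=jk$. Multiply the weights of all
edges meeting $\{j,k\}$ by $1-\theta$, and then add $\theta$ to the
weight of $e$. The result is a fractional matching. By Cauchy--Schwarz,
the square roots of the original weights of these edges have sum at
most $2\sqrt n$. So the derivative of $\sum\sqrt{q}$ at $\theta=0$ is
at least $\frac12q_e^{-1/2}-\sqrt n$, and it is $+\infty$ if $q_e=0$.
The derivative cannot be positive, which proves the claim.

With $w=\sqrt{v_jv_k}$ we have the identity
$$\psi(tv_j)+\psi(tv_k)=2\psi(tw)+t\big(\sqrt{v_j}-\sqrt{v_k}\big)^2.$$
As $\psi\ge0$ and $q$ is a fractional matching,
\begin{align*}
f(t)&\ge\sum_{jk\in E}\Big(q_{jk}\big(\psi(tv_j)+\psi(tv_k)\big)+v_jv_k\Big)\\
&\ge\sum_{jk\in E}\Big(2q_{jk}\,g(1/q_{jk},t)
+\frac t{4n}\big(\sqrt{v_j}-\sqrt{v_k}\big)^2\Big).
\end{align*}
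Integrating and using (\ref{var}) and (\ref{g}) gives the lower bound.

If $F(H)=\frac8{3\pi}\Gamma(H)$, then $v_j\equiv v_k$ on every edge.
By (\ref{qve}), $t^2(1-tv_j)\to d_j$ as $t\to\infty$, so adjacent
vertices have equal degrees. The converse follows from (\ref{Glow})
and the upper bound.
\end{proof}

A uniformly random signing is $1$-standard. Theorems \ref{formula} and
\ref{ineq}, inequality (\ref{SG}) and Chebyshev's inequality therefore
give the following.

\begin{cor}\label{signs}
The average energy of the signings of any graph $H$ is at least
$\frac8{3\pi}S(H)-O(\tau)$. Along any sequence of graphs with
$S(H)/\tau\to\infty$, a random signing has energy at least
$(\frac8{3\pi}-o(1))S(H)$ with probability tending to $1$.
\end{cor}

\noindent{\bf Remark 2.2.} The constant is best possible. If $r$ is
the order of a Hadamard matrix, then $K_{r,r}$ has $S=\Gamma=2r^{3/2}$,
$F=\frac8{3\pi}S$ and $\tau=r$. For the coefficient matrices given by
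the edges of $H$, the norm in the noncommutative Khintchine inequality
is $\Gamma(H)$, and \cite[Theorem 2.11]{HM} bounds the average energy
below by $\Gamma(H)/\sqrt3$. For general coefficients no constant
above $1/\sqrt2$ is possible in that inequality, as two equal scalars
show.\vspace{6pt}

Lemma \ref{stab} also gives $F(H)$ a combinatorial meaning. Let $m_r$
be the number of matchings of $H$ with $r$ edges, and let
$\mu(H,x)=\sum_r(-1)^rm_rx^{n-2r}$. The {\em matching energy} $\ME(H)$
of Gutman and Wagner \cite{GW} is the sum of the absolute values of
the roots of $\mu(H,x)$.

\begin{lem}[\bf Heilmann and Lieb \cite{HL}]\label{HL}
The roots of $\mu(H,x)$ are real, and for distinct vertices $j,k$,
$$\mu(H-j,x)\mu(H-k,x)-\mu(H,x)\mu(H-j-k,x)=\sum_Q\mu(H-Q,x)^2,$$
where $Q$ runs over the paths from $j$ to $k$, and $H-Q$ is obtained
by deleting the vertices of $Q$.
\end{lem}

\begin{thm}\label{matching}
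Every graph $H$ satisfies $|\ME(H)-F(H)|\le8\tau/\pi$. Consequently,
the average energy of its signings is $\ME(H)+O(\tau)$, and
$$\En(H)\le S(H)\le\frac{3\pi}8\ME(H)+3\tau.$$
\end{thm}

\begin{proof}[\bf Proof]
Put $P_H=\sum_rm_rt^{n-2r}=\ii^{-n}\mu(H,\ii t)$ and
$u_j=P_{H-j}/P_H$. The recurrence
$P_H=tP_{H-j}+\sum_{k\sim j}P_{H-j-k}$ shows that $u_j\le1/t$, and
that $u$ satisfies the equations in Lemma \ref{stab} with
$\varepsilon_j=\sum_{k\sim j}(u_ju_k-P_{H-j-k}/P_H)$. Multiplying the
recurrence by $P_{H-j}$ and using induction, we get
$P_HP_{H-j}=t\sum_QP_{H-Q}^2$, where $Q$ runs over all paths starting
at $j$, including the trivial one. By Lemma \ref{HL},
$$\sum_{k\sim j}|u_ju_k-P_{H-j-k}/P_H|\le u_j/t\le1/t^2.$$
Hence $\sum_j|\varepsilon_j|\le2\tau/t^2$ by (\ref{cover}).

Let $\theta_1,\ldots,\theta_n$ be the roots of $\mu(H,x)$, of which at
most $2\tau$ are nonzero. Since $P_H=\prod_j(t^2+\theta_j^2)^{1/2}$
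and $P_H'=\sum_jP_{H-j}$,
$$\sum_j(1-tu_j)=\sum_j\frac{\theta_j^2}{\theta_j^2+t^2}\in[0,2\tau].$$
This differs from $N(t)$ by at most $2\tau\min\{1,t^{-2}\}$.
Integration gives the first assertion. The others follow from
(\ref{SG}) and Theorems \ref{formula} and \ref{ineq}.
\end{proof}

\noindent{\bf Remark 2.3.} The factor $3\pi/8$ is best possible even
for $\En(H)$: the incidence graph of a projective plane of order $r$
has $\En\ge n\sqrt r$ and $F=\frac8{3\pi}n\sqrt{r+1}$. Godsil and
Gutman \cite{GG} showed that $\mu(H,x)$ is the average characteristic
polynomial of the signings. For Gaussian skew-symmetric weights,
Friedland \cite{Fr} compared the expected log-determinant with $\log
P_H$, with an error linear in $n$. The second assertion of Theorem
\ref{matching} is a counterpart of his result for symmetric signs. The
matching energy of Erd\H{o}s--R\'enyi graphs was found in \cite{CLL}.

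\section{The energy of multipartite graphs}

Let $K=K_{n;\nu_1,\ldots,\nu_m}$ be the complete multipartite graph
with $m\ge2$ nonempty parts of sizes $n_a=\nu_an$. Both $m$ and
$\nu=(\nu_1,\ldots,\nu_m)$ may depend on $n$. As in \cite{DLL},
$G_{n;\nu_1\ldots\nu_m}(p)$ is the random spanning subgraph that keeps
each edge of $K$ independently with probability $p\in(0,1)$. A
property holds for {\em almost every} such graph if its probability
tends to $1$. For $p=1/2$, all spanning subgraphs are equally likely.

Here $\tau=n-\max_an_a$, which is also the minimum degree. Thus $\tau
n\le2|E|\le2\tau n$. The fractional matching $q\equiv1/n$ and
inequality (\ref{cover}) give
\begin{equation}\label{size}
\tau\sqrt n\le\frac{2|E|}{\sqrt n}\le\Gamma(K)\le2\tau\sqrt n
\le\frac{4|E|}{\sqrt n}.
\end{equation}
The matrix $\mathbf{A}(K)$ is the all-ones matrix minus a positive
semidefinite matrix, so it has only one positive eigenvalue
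$\lambda_1$. Therefore
\begin{equation}\label{host}
\En(K)=2\lambda_1\le2\sqrt{2|E|}\le\sqrt{8\tau n}\le\sqrt{8/\tau}\,\Gamma(K).
\end{equation}

Both $F(K)$ and $\Gamma(K)$ can be written in terms of $\nu$. Let $w_a(t)$ be
the positive solution of
$$tw_a+w_a\sum_{b\ne a}\nu_bw_b=1\qquad(1\le a\le m).$$
By Lemma \ref{stab} and symmetry this solution exists and is unique,
and $v_j(t\sqrt n)=w_a(t)/\sqrt n$ on the $a$th part. By concavity, an
optimal fractional matching may be taken constant between any two
parts. Hence $F(K)=\phi(\nu)n^{3/2}$ and
$\Gamma(K)=\gamma(\nu)n^{3/2}$, where
\begin{align*}
\phi(\nu)&=\frac4\pi\sum_{a<b}\nu_a\nu_b\int_0^\infty w_a(t)w_b(t)\,dt,\\
\gamma(\nu)&=\max\Big\{2\sum_{a<b}\sqrt{\nu_a\nu_bx_{ab}}:\
x_{ab}=x_{ba}\ge0,\ \sum_{b\ne a}x_{ab}\le\nu_a\mbox{ for all }a\Big\}.
\end{align*}
We shall show first that $\gamma$ governs the largest energy of a
subgraph of $K$, and then that $\phi$ governs the typical one.

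\subsection{The maximum energy of a subgraph of $K_{n;\nu_1,\ldots,\nu_m}$}

We need signings whose energy is close to $\Gamma(K)$. Let
$H^{(\ell)}$ be the blow-up of a graph $H$, in which each vertex is
replaced by $\ell$ independent vertices and each edge by
$K_{\ell,\ell}$. Paley \cite{Pa} constructed a Hadamard matrix of
order $r+1$ for each prime $r\equiv3\pmod4$. By the prime number
theorem for progressions, the largest order of a Hadamard matrix not
exceeding $y$ is thus $(1-o(1))y$.

The construction below distributes the rows of a Hadamard matrix among
the edges at each vertex, a device which goes back to Goethals and
Seidel \cite{GS}. Tensor products with large Hadamard matrices were
used for this problem by Nikiforov \cite{N3}.

\begin{lem}\label{blow}
For a fixed graph $H$ and $\ell\to\infty$,
$$(1-o(1))\ell^{3/2}\Gamma(H)\le S(H^{(\ell)})\le\Gamma(H^{(\ell)})
\le\ell^{3/2}\Gamma(H).$$
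\end{lem}

\begin{proof}[\bf Proof]
Suppose that a fractional matching of $H^{(\ell)}$ has total weight
$\ell q_{ab}$ on the copy of $K_{\ell,\ell}$ over the edge $ab$. Then
$q$ is a fractional matching of $H$, and the square roots of the
weights on this copy have sum at most $\ell^{3/2}\sqrt{q_{ab}}$. This
proves the last inequality, and the middle one is (\ref{SG}).

For the first, let $q$ attain $\Gamma(H)$, fix a power of two $L$, and
put $x_{ab}=\lfloor Lq_{ab}\rfloor$ and $s=\lfloor\ell/L\rfloor$. Take
an orthonormal basis of $\mathbb{R}^L$ all of whose entries are $\pm
L^{-1/2}$. Since $\sum_{b\sim a}x_{ab}\le L$, for each vertex $a$ we
can choose pairwise distinct basis vectors
$$\mathbf{u}_{a,b,i}\qquad(b\sim a,\ 1\le i\le x_{ab}).$$

For $1\le x\le L$, let $\mathbf{C}$ be the cyclic permutation matrix
of order $x$. Let $\mathbf{B}$ be a Hadamard matrix of the largest
order $g\le s/x$, divided by $\sqrt g$. For $1\le i\le x$, let
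$\mathbf{T}_{x,i}$ be $\mathbf{C}^i\otimes\mathbf{B}$, padded with
zeros to order $s$. These $x$ matrices have norm $1$ and disjoint
supports. In each of them the absolute values of the entries have sum
$xg^{3/2}$.

Define a symmetric block matrix $\bZ$, with blocks of order $Ls$
indexed by the vertices of $H$, as follows. For each edge $ab$ with
$a<b$, put
$$\bZ_{ab}=\sum_{i=1}^{x_{ab}}\big(\mathbf{u}_{a,b,i}\mathbf{u}_{b,a,i}^T\big)
\otimes\mathbf{T}_{x_{ab},i},\qquad\bZ_{ba}=\bZ_{ab}^T,$$
and let all other blocks be zero. The $i$th summand and its transpose
act between the subspace $\mathbf{u}_{a,b,i}\otimes\mathbb{R}^s$ of
block $a$ and the subspace $\mathbf{u}_{b,a,i}\otimes\mathbb{R}^s$ of
block $b$. All these subspaces are mutually orthogonal, so
$\|\bZ\|\le1$. The summands of $\bZ_{ab}$ have disjoint supports.
Hence, for $x=x_{ab}\ge1$, the absolute values of the entries of
$\bZ_{ab}$ have sum
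$$x\cdot L\cdot xg^{3/2}=(1-o(1))\sqrt{x/L}\;\ell^{3/2}.$$
By (\ref{S}), $\liminf\ell^{-3/2}S(H^{(\ell)})\ge2\sum_{ab\in
E(H)}\sqrt{x_{ab}/L}$. Now let $L\to\infty$.
\end{proof}

\begin{thm}\label{max}
If $n-\max_an_a\to\infty$, then
$$\Emax(K_{n;\nu_1,\ldots,\nu_m})=\Big(\frac12+o(1)\Big)\gamma(\nu)\,n^{3/2}.$$
\end{thm}

\begin{proof}[\bf Proof]
As $G$ runs over the spanning subgraphs of $K$, the matrix
$2\mathbf{A}(G)-\mathbf{A}(K)$ runs over the signings of $K$. So
$|2\Emax(K)-S(K)|\le\En(K)$, which is $o(\Gamma(K))$ by (\ref{host}).
In view of (\ref{SG}), it remains to show that
$S(K)\ge(1-o(1))\Gamma(K)$. Passing to subsequences, we may assume
that $\tau/n$ either tends to $0$ or is bounded away from $0$.

In the first case $K$ contains $K_{\tau,g}$, where $g=(1-o(1))n$ is
the order of a Hadamard matrix. Any $\tau$ rows of that matrix give a
signing of $K_{\tau,g}$ with energy $2\tau\sqrt g$. This suffices by
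(\ref{size}).

In the second case $\Gamma(K)$ is of order $n^{3/2}$. Fix $r$ and put
$\ell=\lfloor n/r\rfloor$. List the vertices part by part, and cut the
first $r\ell$ of them into consecutive intervals $I_1,\ldots,I_r$ of
length $\ell$. Let $H$ be the graph on $[r]$ in which $a\sim b$ when
$I_a$ and $I_b$ are completely joined in $K$. Then
$H^{(\ell)}\subseteq K$.

Suppose that $a<b$ and that some but not all pairs between $I_a$ and
$I_b$ are edges. Then one part contains both the last vertex of $I_a$
and the first vertex of $I_b$, and this part ends in $I_b$ or begins
in $I_a$. In the former event $a$ determines $b$, and in the latter
$b$ determines $a$. So there are at most $2r$ such pairs. It follows
that the set $E'$ of edges of $K$ outside $H^{(\ell)}$ has size at
most $3n^2/r+rn$. A fractional matching has total weight at most
$n/2$, so $E'$ contributes at most $\sqrt{2n|E'|}$ to $\Gamma(K)$. As
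there are only finitely many graphs on $[r]$, Lemma \ref{blow} gives
$$\Gamma(K)\le\Gamma(H^{(\ell)})+\sqrt{2n|E'|}
\le S(K)+\big(\sqrt{6/r}+o(1)\big)n^{3/2}.$$
Since $r$ is arbitrary, the theorem follows.
\end{proof}

Nikiforov \cite[Corollary 5]{N3} proved that an $m$-partite graph of
order $n\ge m$ has energy at most $\frac12\sqrt{1-1/m}\,n^{3/2}+(1-1/m)n$.
If the part sizes differ by at most one, then (\ref{Glow}) gives
$\gamma(\nu)\ge\sqrt{1-1/m}-o(1)$. So his bound is asymptotically
tight for every $m$.

\begin{cor}\label{nik}
For every fixed $m\ge2$, the largest energy of an $m$-partite graph of
order $n$ is $\big(\frac12\sqrt{1-1/m}+o(1)\big)n^{3/2}$.
\end{cor}

\noindent{\bf Remark 3.1.} In the same way, Lemma \ref{blow} with
$H=K_3$ and the upper bound \cite[Theorem 2]{N3} show that the limit
asked for in \cite[Problem 2.19]{N4} is $\sqrt{2/3}$. We do not
determine the lower order terms in any of these maxima.

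\subsection{The energy of $G_{n;\nu_1\ldots\nu_m}(p)$ compared with the maximum}

Put $\sigma=\sqrt{p(1-p)}$. The adjacency matrix of
$G_{n;\nu_1\ldots\nu_m}(p)$ is $p\mathbf{A}(K)+\sigma\bW$, where $\bW$
is a $\sigma^{-1}$-standard weighting of $K$. By Theorem
\ref{formula}, $\En(\sigma\bW)$ has mean $\sigma F(K)+O(\tau)$ and
variance at most $16\tau$. By (\ref{host}), adding $p\mathbf{A}(K)$
changes the energy by at most $\sqrt{8\tau n}$. We have proved the
following estimate.

\begin{thm}\label{typical}
Uniformly over all partitions and all $p\in(0,1)$,
$$\E\Big(\En(G_{n;\nu_1\ldots\nu_m}(p))-\sqrt{p(1-p)}\,\phi(\nu)\,n^{3/2}\Big)^2
=O(\tau n).$$
\end{thm}

\noindent{\bf Remark 3.2.} Theorem \ref{ineq}, inequality (\ref{size})
and Cauchy--Schwarz give
$$1-\sum_a\nu_a^2\le\gamma(\nu)\le\frac{3\pi}8\phi(\nu)
\le\sum_a\nu_a\sqrt{1-\nu_a}\le\Big(1-\sum_a\nu_a^2\Big)^{1/2}.$$
Even the outermost terms improve on the bounds $1\mp\sum_a\nu_a^{3/2}$
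of \cite{DLL}.\vspace{6pt}

We measure the imbalance of the partition by
$$D(\nu)=\frac{\sum_{a<b}\nu_a\nu_b(\nu_a-\nu_b)^2}{\sum_{a<b}\nu_a\nu_b}
=\frac1{n^2|E|}\sum_{jk\in E}(d_j-d_k)^2.$$
Thus $D(\nu)\to0$ means that all but a vanishing proportion of the
edges of $K$ join parts whose sizes differ by $o(n)$. We can now
answer the question of the introduction.

\begin{thm}\label{main}
Put $\rho(\nu)=\phi(\nu)/\gamma(\nu)$. For every partition,
$$\frac8{3\pi}+\frac{D(\nu)}{10^4}\le\rho(\nu)\le
\min\Big\{1,\ \frac8{3\pi}+2\sqrt{D(\nu)}\Big\}.$$
If $n-\max_an_a\to\infty$, then almost every
$G_{n;\nu_1\ldots\nu_m}(p)$ satisfies
$$\frac{\En(G_{n;\nu_1\ldots\nu_m}(p))}{\Emax(K_{n;\nu_1,\ldots,\nu_m})}
=2\sqrt{p(1-p)}\,\rho(\nu)+o(1).$$
In particular, for $p=1/2$ this ratio is at least $8/(3\pi)-o(1)$, and
it tends to $8/(3\pi)$ in probability if and only if $D(\nu)\to0$.
\end{thm}

\begin{proof}[\bf Proof]
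Write $D=D(\nu)$, and recall that $\rho=F(K)/\Gamma(K)$. Let $v_a$ be
the value of the solution of (\ref{qve}) on the $a$th part, and put
$y_a=n_av_a$ and $Y=\sum_ay_a$. Then $1/v_a=t+Y-y_a$ and
$n_a=y_a(t+Y-y_a)$. For $a\ne b$ it follows that
$$n_a-n_b=(y_a-y_b)(t+Y-y_a-y_b),\qquad\frac1{v_b}-\frac1{v_a}=y_a-y_b.$$
Let $t\ge\sqrt n$. Then $Y\le n/t\le t$, so $1/v_a\le2t$ and
$|1/v_a-1/v_b|\ge|n_a-n_b|/(2t)$. The mean value theorem for
$x^{-1/2}$ gives
$$\big(\sqrt{v_a}-\sqrt{v_b}\big)^2\ge\frac{(n_a-n_b)^2}{128\,t^5}.$$
By Theorem \ref{ineq} and (\ref{size}),
$$F(K)-\frac8{3\pi}\Gamma(K)\ge\frac{n^2|E|D}{256\pi n}
\int_{\sqrt n}^\infty\frac{dt}{t^4}=\frac{|E|D}{768\pi\sqrt n}
\ge\frac{D}{3072\pi}\Gamma(K).$$
This proves the lower bound on $\rho$.

Theorem \ref{formula} for random signs, with (\ref{SG}) and
(\ref{size}), gives $\rho\le1+O(n^{-1/2})$. Multiplying all part sizes
by the same integer does not change $\rho$, so $\rho\le1$.

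If $\tau\ge n/3$, then all degrees are at least $n/3$. By
Cauchy--Schwarz and (\ref{size}),
$$\sum_{jk\in E}\big|d_j^{-1/2}-d_k^{-1/2}\big|
\le\frac12\Big(\frac3n\Big)^{3/2}n|E|\sqrt D\le2\sqrt D\,\Gamma(K).$$
Now (\ref{Glow}) and the upper bound in Theorem \ref{ineq} yield
$\rho\le\frac8{3\pi}+2\sqrt D$. If $\tau<n/3$, then $\tau(n-\tau)$
edges meet the largest part, and at most
$\tau^2/2\le\tau(n-\tau)/4$ edges do not. Each edge of the first kind
joins parts whose sizes differ by at least $n/3$. So $D\ge4/45$, and
$\frac8{3\pi}+2\sqrt D>1\ge\rho$.

Finally, $\sqrt{\tau n}\le\Gamma(K)/\sqrt\tau$ by (\ref{size}). If
$\tau\to\infty$, then Theorem \ref{typical} and Chebyshev's inequality
show that almost every $G_{n;\nu_1\ldots\nu_m}(p)$ has energy
$(\sigma\rho+o(1))\Gamma(K)$. We divide by the value of $\Emax(K)$
from Theorem \ref{max}.
\end{proof}

\noindent{\bf Remark 3.3.} The hypothesis on the largest part cannot
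be omitted, since for a star and $p=1/2$ the ratio tends to
$1/\sqrt2$. Nor can $K$ be replaced by an arbitrary graph of large
degree. The incidence graph of a projective plane of order $r$ has
energy at least $n\sqrt r$. By Cauchy--Schwarz, a subgraph with about
half of its edges has energy at most $(1+o(1))n\sqrt{r/2}$. For
general graphs the correct statement is thus the one about signings,
Corollary \ref{signs}.\vspace{6pt}

For a given number of parts, equal sizes maximize $\phi(\nu)$, by
Remark 3.2 and Theorem \ref{ineq}. Yet they give the smallest share of
the maximum. We illustrate this for $p=1/2$ and two parts with
$\nu_2/\nu_1=y\ge1$, where $\gamma(\nu)=2\nu_1\sqrt{\nu_2}$. The four
middle columns of the table give coefficients of $n^{3/2}$. The
typical values are those computed in \cite{DLL}, and our lower bound
is $\frac4{3\pi}\gamma(\nu)$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
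$y$ & lower bound in \cite{DLL} & our lower bound & typical & maximum & $\rho$\\\hline
1 & 0.1243 & 0.3001 & 0.3001 & 0.3536 & 0.849\\\hline
2 & 0.1118 & 0.2310 & 0.2539 & 0.2722 & 0.933\\\hline
3 & 0.0957 & 0.1838 & 0.2071 & 0.2165 & 0.956\\\hline
4 & 0.0828 & 0.1518 & 0.1731 & 0.1789 & 0.968\\\hline
5 & 0.0727 & 0.1291 & 0.1482 & 0.1521 & 0.974\\\hline
10 & 0.0449 & 0.0736 & 0.0856 & 0.0867 & 0.987\\\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Quadratic vector
equations on complex upper half-plane, {\it Mem. Amer. Math. Soc.} 261
(2019), no. 1261.

\bibitem{AZ} G.W. Anderson and O. Zeitouni, A CLT for a band matrix
model, {\it Probab. Theory Related Fields} 134 (2006), 283--338.

\bibitem{BBH} A.S. Bandeira, M.T. Boedihardjo and R. van Handel, Matrix
concentration inequalities and free probability, {\it Invent. Math.}
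234 (2023), 419--487.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, {\it
Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BH} T. Brailovskaya and R. van Handel, Universality and sharp
matrix concentration inequalities, {\it Geom. Funct. Anal.} 34 (2024),
1734--1838.

\bibitem{CLL} X. Chen, X. Li and H. Lian, The matching energy of random
graphs, arXiv:1412.6909.

\bibitem{DLL} W. Du, X. Li and Y. Li, The energy of random graphs, {\it
Linear Algebra Appl.} 435 (2011), 2334--2346; arXiv:0909.4923.

\bibitem{Fr} S. Friedland, FPRAS for computing a lower bound for
weighted matching polynomial of graphs, arXiv:cs/0703029.

\bibitem{GG} C.D. Godsil and I. Gutman, On the matching polynomial of a
graph, in {\it Algebraic Methods in Graph Theory}, North-Holland,
1981, 241--249.

\bibitem{GS} J.-M. Goethals and J.J. Seidel, Strongly regular graphs
derived from combinatorial designs, {\it Canad. J. Math.} 22 (1970),
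597--614.

\bibitem{gut} I. Gutman, The energy of a graph, {\it Ber.
Math.-Statist. Sekt. Forschungszent. Graz} 103 (1978), 1--22.

\bibitem{GW} I. Gutman and S. Wagner, The matching energy of a graph,
{\it Discrete Appl. Math.} 160 (2012), 2177--2187.

\bibitem{HM} U. Haagerup and M. Musat, On the best constants in
noncommutative Khintchine-type inequalities, {\it J. Funct. Anal.} 250
(2007), 588--624; arXiv:math/0611160.

\bibitem{HL} O.J. Heilmann and E.H. Lieb, Theory of monomer-dimer
systems, {\it Comm. Math. Phys.} 25 (1972), 190--232.

\bibitem{KM} J.H. Koolen and V. Moulton, Maximal energy graphs, {\it
Adv. Appl. Math.} 26 (2001), 47--52.

\bibitem{LW} S. Li and S. Wang, The energy of random signed graph,
arXiv:1812.11865.

\bibitem{LP} F. Lust-Piquard and G. Pisier, Non commutative Khintchine
and Paley inequalities, {\it Ark. Mat.} 29 (1991), 241--260.

\bibitem{N1} V. Nikiforov, Graphs and matrices with maximal energy,
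{\it J. Math. Anal. Appl.} 327 (2007), 735--738.

\bibitem{N2} V. Nikiforov, The energy of graphs and matrices, {\it J.
Math. Anal. Appl.} 326 (2007), 1472--1475.

\bibitem{N3} V. Nikiforov, The trace norm of $r$-partite graphs and
matrices, arXiv:1502.04342.

\bibitem{N4} V. Nikiforov, Beyond graph energy: norms of graphs and
matrices, arXiv:1510.02850.

\bibitem{Pa} R.E.A.C. Paley, On orthogonal matrices, {\it J. Math. and
Phys.} 12 (1933), 311--320.

\bibitem{PS} L. Pastur and M. Shcherbina, {\it Eigenvalue Distribution
of Large Random Matrices}, American Mathematical Society, 2011.

\end{thebibliography}

\end{document}
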